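# Under Dimension-Free Bounds, Lyapunov-Nets Escape the Curse of Dimensionality Exactly at Quasi-Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Lyapunov function on the cube $[-1,1]^d$ can be learned from polynomially many uniformly random collocation points. We consider vector fields whose $j$th derivatives are bounded by $M_j$ in the maximum norm and which admit a Lipschitz Lyapunov function with margin $\gamma$. The log-convex sequence $(M_j)$ and the margin are independent of $d$. No sparsity or compositional structure is assumed. If $\sum_j M_j/M_{j+1}=\infty$, then $d^{O(1)}$ uniform samples and arithmetic operations produce a Lyapunov-Net that, with high probability, satisfies the Lyapunov inequality at every nonzero state of the cube. The exponent depends on $(M_j)$ and $\gamma$. If the series converges and $\gamma$ is small, then in the worst case both the network size and the number of samples must be exponential in $d$, even with adaptive sampling. For analytic bounds, small $\gamma$ and large $d$, the optimal number of samples is $d^{\Theta(\log(1/\gamma))}$.

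## I. INTRODUCTION

A Lyapunov function proves stability through an inequality that must hold at every state. Grids for imposing this inequality grow exponentially with the state dimension $d$. The appeal of neural Lyapunov functions is the hope that a small network and a modest random sample can replace the grid.

The Lyapunov-Net of Gaby, Zhang and Ye [1] shows both this hope and the gap behind it. Their network is positive definite by construction, and their experiments train it on 400,000 uniform points in dimension 30. Their certification theorem, however, uses a deterministic grid of at least $2^d$ points and excludes a ball around the equilibrium. The gap is real: the usual empirical risk can vanish on exponentially many uniform points for an unstable linear system (Section IV-C). Moreover, for large $d$, a uniform sample of polynomial size typically contains no point of $[-\frac12,\frac12]^d$.

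We ask whether such a sample can nevertheless yield a small network that is a Lyapunov function on the whole cube. We fix log-convex derivative bounds $M_j$, measured in the maximum norm, and a stability margin $\gamma$, and let $d$ grow. Our contributions are as follows.

- If the bounds are quasi-analytic, meaning $\sum_j M_j/M_{j+1}=\infty$, then the number of uniform samples, the network size and the training cost can all be made polynomial in $d$. With high probability, the trained network is a Lyapunov function on the whole cube, with no excluded ball (Theorem 1).
- If the bounds are not quasi-analytic and $\gamma$ is small, some systems require Lyapunov-Nets of exponential size. Every algorithm then needs exponentially many evaluations of the vector field in the worst case (Theorem 2).
- For analytic bounds, small $\gamma$ and large $d$, the optimal number of evaluations is $d^{\Theta(\log(1/\gamma))}$ when computation is unrestricted. Uniform sampling attains this order (Theorem 3).

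Our training rule differs from that of [1]. It gives the collocation points signed weights, which extrapolate from the sampled region to the rest of the cube. The exponents can be large, so the results concern complexity and are not claims of practical speed.

Section II reviews earlier work. Section III gives the network, the training rule and their guarantees. Section IV proves the lower bounds, and Section V concludes.

## II. RELATED WORK

*a) Neural Lyapunov functions.* Trained networks are commonly verified by a solver that searches the state space [2], [3]. Recent work includes universal approximation of maximal Lyapunov functions [4] and trajectory-based verification on layered grids [5]. Statistical learning bounds control the probability that a learned certificate fails on a fresh trajectory [6], which is weaker than validity at every state.

Polynomial size bounds are known under small-gain structure [7] and for flows of compositional vector fields [8]. We assume neither structure, and we also bound the samples and the training cost. Building a Lyapunov function from an approximate flow is a standard converse technique; see [9]. Lemma 3 adapts it to the maximum norm and to trajectories that may leave the domain.

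*b) Approximation in high dimension.* Uniform approximation on the cube is intractable when every partial derivative is bounded by one [10]. That class permits $j$th derivatives of operator norm $d^j$, so it is not dimension-free in our sense. The closest positive result that we know is due to Vybíral [11], who obtains tractability from Taylor expansion at a chosen point. Here the points are random, and the Taylor series need not converge. Related results for integration appear in [12]. The failure of dimension-free polynomial approximation for smooth functions goes back to [13].

Carleman [14] showed that a quasi-analytic function can be recovered linearly from its derivatives at one point. Lemma 1 is a form of that result. Reduction to line segments underlies multivariate Remez inequalities [15], [16] and worst-case to average-case reductions for polynomials [17]. Costs of the form $d^{O(\log(1/\varepsilon))}$ arise from analytic continuation in Barvinok's method [18]. Lemma 2 combines these ideas into an estimator that uses only independent uniform samples. Our size lower bound uses VC dimension, as in [19]. The additional difficulty is that it must apply to every solution of the Lyapunov inequality.

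## III. PROPOSED METHOD

Let $d\ge2$ and $\Omega=[-1,1]^d$. We write $\|\cdot\|$ for the maximum norm and for the norms it induces on linear and multilinear maps. All Lipschitz constants refer to this norm. The $\ell^p$ norm is $\|\cdot\|_p$.

**Definition 1** (Lyapunov function). A continuous $V:\Omega\to\mathbb R$ is a *Lyapunov function* for $x'=f(x)$ if it is positive definite and strictly decreasing along every solution arc in $\Omega\setminus\{0\}$.

Fix $\gamma\in(0,1]$ and a positive sequence $M=(M_j)_{j\ge0}$ that is log-convex, meaning $M_j^2\le M_{j-1}M_{j+1}$. We call $M$ *quasi-analytic* if
$$\sum_{j\ge0}\frac{M_j}{M_{j+1}}=\infty. \tag{1}$$
The *analytic* sequences $M_j=B\,j!\,r^{-j}$, with $B,r>0$, satisfy (1). The Gevrey sequences $(j!)^{1+a}$, with $a>0$, do not.

**Assumption 1.** $f\in C^\infty(\Omega;\mathbb R^d)$, $f(0)=0$, and $\|D^jf(x)\|\le M_j$ for all $x\in\Omega$ and $j\ge0$.

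**Assumption 2.** There is a 1-Lipschitz function $V^*$ on $\Omega$ with $V^*(0)=0$, $V^*(x)\ge\gamma\|x\|$, and $DV^*(x)\cdot f(x)\le-\gamma\|x\|$ almost everywhere.

Let $\mathcal F_d(M,\gamma)$ be the set of fields satisfying both assumptions. The training rule knows $M$ and $\gamma$, but not $V^*$. We make three remarks.

First, Assumption 1 holds with a fixed analytic sequence for networks $f_i=\sum_j a_{ij}\psi_{ij}(x_i,x_j)$ on arbitrary graphs. It suffices that $f(0)=0$, the sums $\sum_j|a_{ij}|$ are bounded, and the $\psi_{ij}$ obey common analytic bounds. It also holds for bounded polynomial fields of fixed degree that vanish at zero. Indeed, a polynomial $Q$ of degree at most $k$ satisfies
$$\sup_\Omega\|DQ\|\le C_k\sup_\Omega|Q| \tag{2}$$
with $C_k$ independent of $d$. Markov's inequality on lines gives such a bound on $\frac12\Omega$, and polynomial extrapolation along rays extends it to $\Omega$.

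Second, Assumption 2 is a Lipschitz version of the corresponding assumption in [1]. It does not require $\Omega$ to be invariant. If $\Omega$ is invariant and $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$, it holds with $\gamma$ depending only on $C,\lambda,M_1$: take a multiple of $\sup_{t\ge0}e^{\lambda t/2}\|x(t)\|$.

Third, suppose $W$ is $\Lambda$-Lipschitz and $DW\cdot f\le-a\|x\|$ almost everywhere. Then every $C^1$ curve $z$ in $\Omega$ satisfies
$$\frac{d}{dt}W(z)\le-a\|z\|+\Lambda\|z'-f(z)\|\quad\text{for a.e. }t. \tag{3}$$
For interior curves, mollify $W$ and pass to the limit in the integrated inequality. For general curves, apply this to $(1-\delta)z$ and let $\delta\to0$.

### A. The network and its properties

A *Lyapunov-Net* is a function
$$V_\theta(x)=\|\phi_\theta(x)-\phi_\theta(0)\|_p+\bar\alpha\|x\|_p. \tag{4}$$
Here $\bar\alpha>0$, $p$ is a positive integer, and $\phi_\theta$ is a vector-valued feed-forward network, with skip connections allowed. Its activations are ReLU, $t_+$, or RePU, $t_+^2$. The *size* is the total number of inputs, neurons, outputs and nonzero weights, plus $p$. Scalar output and $p=2$ give the basic architecture of [1], and (4) is among the variants allowed there.

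Our particular network depends on an accuracy $\varepsilon$, a number of blocks $K$, and a polynomial map $\hat f$ of degree at most $k$ with $\hat f(0)=0$. The coefficients of $\hat f$ are its only trained parameters. Set
$$L=M_1+1,\quad s=\frac{\gamma}{8L},\quad T=\frac2\gamma\log\frac8\gamma,\quad \mu=\frac{\log2}{T},\quad A=\frac{16L(LT+\log8)}{s^2}.$$

Two RePU neurons compute the smoothed ramp
$$R_\omega(t)=\frac{(t+\omega)_+^2-(t-\omega)_+^2}{4\omega}.$$
It equals $t_+$ for $|t|\ge\omega$ and lies between $t_+$ and $t_++\omega/4$. Its derivative takes values in $[0,1]$ and is $1/(2\omega)$-Lipschitz.

Let $\pi:\mathbb R^d\to\Omega$ apply $t\mapsto t-R_\varepsilon(t-1)+R_\varepsilon(-t-1)$ to each coordinate. Let $\operatorname{smax}(x)$ combine the $2d$ numbers $\pm x_i$ in a binary tree with $n_0=\lceil\log_2 2d\rceil$ levels, using the operation $(a,b)\mapsto b+R_{s/n_0}(a-b)$. Then $\|x\|\le\operatorname{smax}(x)\le\|x\|+s/4$. Define
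$$g(x)=\hat f(\pi(x)),\qquad q(x)=A\,R_{s/8}\big(\operatorname{smax}(x)-1-s/2\big).$$

With $h=T/K$, $x_0=x$ and $w_0=1$, the residual blocks are
$$x_{j+1}=x_j+h\,g(x_j),\qquad w_{j+1}=w_j+h\big(\mu-q(x_j)\big)w_j,\qquad y_j=w_jx_j. \tag{5}$$
The scalar $w_j$ discounts trajectories that leave the cube. We take $\phi_\theta=(y_0,\dots,y_{K-1})$ and $\bar\alpha=\mu/(8L)$. We let $p$ be the least even integer with $p\ge\log_2(Kd)$, so that $\|v\|\le\|v\|_p\le2\|v\|$ in dimensions up to $Kd$.

RePU neurons compute products exactly. For fixed $k\ge1$, this network therefore has size $O(Kd^{k+1})$ and depth $O(K\log d)$.

### B. Training

Let $M$ be quasi-analytic. Given $\varepsilon$, Lemma 1 below supplies a degree $k$ and numbers $c_0,\dots,c_k$, all independent of $d$ and $f$.

Let $b=b_0/d$, where $b_0\le1/(4k)$ is a constant fixed in Lemma 2. Let $\mathcal L_0,\dots,\mathcal L_{2k}$ be the Lagrange polynomials for the nodes $0,\dots,2k$. Define
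$$a_l=\sum_{j=0}^k c_j\,b^{-j}\mathcal L_l^{(j)}(0),\qquad \kappa(z,y)=\sum_{l=0}^{2k}\frac{a_l}{(1-lb)^d}\,\mathbf 1\{\|y-lbz\|\le1-lb\}. \tag{6}$$

Draw $X_1,\dots,X_N$ independently and uniformly from $\Omega$. Let $Q$ be the polynomial map of degree at most $k$ determined by
$$Q(z)=\frac1N\sum_{n=1}^N\kappa(z,X_n)f(X_n),\qquad z\in\mathcal Z:=\{\nu/k:\nu\in\mathbb N_0^d,\ |\nu|\le k\}. \tag{7}$$
Set $\hat f=Q-Q(0)$. The field $f$ is evaluated only at the random points.

The same data define a risk for every Lipschitz candidate $V$:
$$\hat\ell(V)=\operatorname*{ess\,sup}_{x\in\Omega}\Big(DV(x)\cdot\hat f(x)+\varepsilon\big(1+\|DV(x)\|\big)\|x\|\Big)_+. \tag{8}$$
Training never evaluates this supremum. We will show that, under Assumption 2 and with high probability, inserting $\hat f$ into (5) already makes it zero.

### C. Approximation and certification theory

We use the Denjoy–Carleman theorem in the following form [20, Thm. 1.3.8]. Suppose a log-convex sequence satisfies (1), and $u\in C^\infty[0,1]$ obeys $|u^{(j)}|\le C^{j+1}M_j$ for some $C$ and all $j$. If $u^{(j)}(0)=0$ for all $j\ge0$, then $u=0$.

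**Lemma 1.** *Let $M$ be quasi-analytic and $\varepsilon\in(0,1)$. Let $\mathcal U$ consist of the $u\in C^\infty[0,1]$ with $|u^{(j)}|\le3^j(M_j+M_{j+1})$ for all $j\ge0$. There are $k\ge1$ and $c_0,\dots,c_k$ such that*
$$\Big|u(1)-\sum_{j=0}^kc_ju^{(j)}(0)\Big|\le\frac\varepsilon2\qquad\text{for all }u\in\mathcal U. \tag{9}$$
*If $M$ is analytic, one can take $k\le C(M)\log(2/\varepsilon)$.*

*Proof.* Log-convexity gives $M_j\le(M_0/M_1)M_{j+1}$, and the shifted sequence $(M_{j+1})$ satisfies (1). Hence only the zero function in $\mathcal U$ vanishes to infinite order at $0$. By Arzelà–Ascoli, $\mathcal U$ is compact in $C^\infty[0,1]$. So there is a $k$ such that $|u(1)|\le\varepsilon/2$ whenever $u\in\mathcal U$ and $u(0)=\dots=u^{(k)}(0)=0$.

Give the span of $\mathcal U$ the norm whose unit ball is $\mathcal U$. Evaluation at $1$ has norm at most $\varepsilon/2$ on the subspace where these $k+1$ derivatives vanish. Extend it from that subspace by Hahn–Banach. The difference between evaluation at $1$ and the extension vanishes on the subspace, so it is a linear combination of the $k+1$ derivatives. This proves (9).

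If $M$ is analytic, all $u\in\mathcal U$ extend holomorphically to one bounded convex neighborhood of $[0,1]$, with a common bound $B'$. Let $\varphi$ map this neighborhood conformally onto the unit disc, with $\varphi(0)=0$. When the first $k+1$ Taylor coefficients vanish, the Schwarz lemma gives $|u(1)|\le B'|\varphi(1)|^{k+1}$. The bound on $k$ follows. ∎

The next lemma rests on shrinking the cube towards a target point. While the relative shrinkage is $O(1/d)$, the smaller cube retains a constant fraction of the samples, so the mean of $f$ over it can be estimated. Lemma 1 then extrapolates these means until the cube has collapsed to the target.

**Lemma 2.** *Let $M$ be quasi-analytic and $\varepsilon\in(0,1)$. There are $b_0$ and $C$, depending only on $M$ and $\varepsilon$, with the following property. If $f$ satisfies Assumption 1, $\eta\in(0,\frac12]$ and $N\ge Cd^{4k}\log(d/\eta)$, then with probability at least $1-\eta$,*
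$$\|D\hat f(x)-Df(x)\|\le\varepsilon,\qquad\|\hat f(x)-f(x)\|\le\varepsilon\|x\|\qquad\text{for all }x\in\Omega. \tag{10}$$

*Proof.* Constants in this proof depend only on $M$ and $\varepsilon$. Let $Y$ be uniform on $\Omega$, and put
$$u_x(t)=\mathbb E f\big(Y+t(x-Y)\big),\qquad P(x)=\sum_{j=0}^kc_j\,u_x^{(j)}(0).$$
Since $u_x^{(j)}(0)=\mathbb E\,D^jf(Y)[x-Y,\dots,x-Y]$, the map $P$ is a polynomial of degree at most $k$.

For $\|v\|\le1$, consider
$$t\mapsto D_xu_x(t)\,v=t\,\mathbb E\,Df\big(Y+t(x-Y)\big)v.$$
Because $\|x-Y\|\le2$, its $j$th derivative has norm at most $2^jM_{j+1}+j2^{j-1}M_j$. Each component therefore lies in $\mathcal U$. The value at $t=1$ is $Df(x)v$, so (9) gives
$$\|DP(x)-Df(x)\|\le\varepsilon/2\qquad\text{on }\Omega. \tag{11}$$

Every polynomial map $S$ of degree at most $k$ satisfies Newton's formula
$$S(x)=\sum_{|\nu|\le k}\Delta^\nu S(0)\prod_i\binom{kx_i}{\nu_i},$$
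where $\Delta$ denotes forward differences of step $1/k$. There are at most $(d+1)^k$ terms. Each product has at most $k$ affine factors, and each factor involves one coordinate. Hence
$$\sup_\Omega\|DS\|\le C_1d^k\max_{\mathcal Z}\|S\|. \tag{12}$$
Put $\tau=\varepsilon/(6C_1d^k)$. By (11) and (12), the first bound in (10) holds once $\|Q-P\|\le3\tau$ on $\mathcal Z$. The second then follows from $\hat f(0)=f(0)=0$.

For $t<1$, the point $Y+t(z-Y)$ is uniform on $tz+(1-t)\Omega$. This cube lies in $\Omega$ and has relative volume $(1-t)^d$. Thus, for $z\in\mathcal Z$,
$$\mathbb E\,Q(z)=\sum_{l=0}^{2k}a_l\,u_z(lb).$$
By (6), $\sum_l|a_l|\le C_2b^{-k}$, and $\sum_la_l\psi(lb)=\sum_jc_j\psi^{(j)}(0)$ for every polynomial $\psi$ of degree at most $2k$. Apply this to the Taylor polynomial of $u_z$ of degree $2k$. Since $\|u_z^{(2k+1)}\|\le2^{2k+1}M_{2k+1}$, we get
$$\|\mathbb E\,Q(z)-P(z)\|\le C_3b^{k+1}.$$
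This is at most $\tau$ for a sufficiently small constant $b_0$.

Finally, $lb\le1/(2d)$ implies $(1-lb)^{-d}\le2$. Each component of $\kappa(z,X_n)f(X_n)$ is therefore bounded by $C_4d^k$. Hoeffding's inequality and a union bound give
$$\Pr\Big[\max_{\mathcal Z}\|Q-\mathbb EQ\|>\tau\Big]\le2d(d+1)^k\exp\Big(-\frac{N\tau^2}{2C_4^2d^{2k}}\Big)\le\eta.$$
Outside this event, $\|Q-P\|\le2\tau$ on $\mathcal Z$. ∎

The proof leaves room to round the values (7) to multiples of $\tau$.

**Lemma 3.** *There are $\varepsilon_0\in(0,s]$ and $C_0$, depending only on $M_1$ and $\gamma$, with the following property. Let $f\in\mathcal F_d(M,\gamma)$, and let $\hat f$ be a polynomial map of degree at most $k$ satisfying (10) with $\varepsilon\le\varepsilon_0$. Take $K=\lceil C\log^2d\rceil$ with $C=C(M_1,\gamma,k,\varepsilon)$ large enough. Then the network of Section III-A is $C^1$ away from $0$, and on $\Omega\setminus\{0\}$,*
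$$V_\theta(x)\ge\|x\|,\qquad\|DV_\theta(x)\|\le C_0,\qquad DV_\theta(x)\cdot f(x)\le-\frac\mu2\|x\|. \tag{13}$$

*Proof.* Constants in $O(\cdot)$ depend only on $M_1$ and $\gamma$. In particular, they do not depend on $\varepsilon$ or $k$.

*Step 1: the blocks.* The map $\pi$ is 1-Lipschitz, fixes $0$, and satisfies $\|\pi(x)-x\|\le\varepsilon\|x\|$ on $\Omega$. So $g$ is $L$-Lipschitz on $\mathbb R^d$, with
$$\|g(x)\|\le L\min(1,\|x\|)\ \text{ on }\mathbb R^d,\qquad\|g(x)-f(x)\|\le2L\varepsilon\|x\|\ \text{ on }\Omega. \tag{14}$$
At each node of the smax tree, the gradient is a convex combination of the two incoming gradients. Hence smax is 1-Lipschitz, and each level adds at most $2n_0/s$ to the Lipschitz constant of its gradient. The function $q\ge0$ is $A$-Lipschitz, vanishes on $\Omega$, and is at least $As/4$ where $\|x\|\ge1+3s/4$.

The recursion (5) is Euler's method for
$$G(x,w)=\big(g(x),(\mu-q(x))w\big).$$
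If $hA(LT+1)\le1$, exact and Euler orbits from $\Omega\times\{1\}$ stay in the box $\|x\|\le1+LT$, $0\le w\le2$ up to time $T$. On this box, $G$ and $DG$ are $O(1)$. By (2) and the preceding bounds, $DG$ is $\Lambda$-Lipschitz there, where $1\le\Lambda\le C(M_1,\gamma,k,\varepsilon)\log^2d$.

*Step 2: the last output is small.* Let $(x(t),w(t))$ be the exact orbit from $(x,1)$, with $x\in\Omega$. Then
$$w(T)=2\exp\Big(-\int_0^Tq(x(t))\,dt\Big).$$

Suppose first that $x(t)\in(1+s)\Omega$ on $[0,T]$. By (14), the curve $z=x(t)/(1+s)$ satisfies
$$\|z'-f(z)\|\le2L(s+\varepsilon)\|z\|\le\tfrac\gamma2\|z\|.$$
Inequality (3) gives $\frac d{dt}V^*(z)\le-\frac\gamma2V^*(z)$. Hence $\|x(T)\|\le\gamma^{-1}e^{-\gamma T/2}\|x\|=\|x\|/8$.

Otherwise the orbit, whose speed is at most $L$, spends time at least $s/(4L)$ where $q\ge As/4$. Then $\int_0^Tq\ge LT+\log8$, while $\|x(T)\|\le e^{LT}\|x\|$.

In both cases $\|w(T)x(T)\|\le\|x\|/4$. The standard Euler estimates give
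$$\|x_j\|=O(\|x\|),\qquad\|x_K-x(T)\|=O(h\|x\|),\qquad|w_K-w(T)|=O(h).$$
For small $h$, therefore, $\|y_K\|\le\|x\|/2$ and $\|y_K\|_p\le\|y_0\|_p$. Writing $\phi^+=(y_1,\dots,y_K)$, we obtain
$$\|\phi^+\|_p\le\|\phi_\theta\|_p. \tag{15}$$

*Step 3: differentiation along $f$ shifts the outputs.* Write $Z_j=(x_j,w_j)$. The Jacobians $\partial Z_j/\partial Z_0$ are $O(1)$. Put $e_j=(\partial Z_j/\partial Z_0)G(Z_0)-G(Z_j)$. Then $e_0=0$, and Taylor's formula gives
$$e_{j+1}=\big(I+hDG(Z_j)\big)e_j+O\big(\Lambda h^2\|G(Z_j)\|^2\big).$$
So $e_j=O(\Lambda h)$. The same argument for the $x$-recursion alone bounds the $x$-component of $e_j$ by $O(\Lambda h\|x\|)$.

On $\Omega$ we have $G(Z_0)=(g(x),\mu)$. Also $\partial w_j/\partial w_0=w_j$ at $w_0=1$. With $D$ denoting differentiation in $x$, it follows that
$$Dx_j\,g(x)=g(x_j)+O(\Lambda h\|x\|),\qquad Dw_j\,g(x)=\big(\mu-q(x_j)\big)w_j-\mu w_j+O(\Lambda h).$$
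The product rule, (5) and (14) now give
$$D\phi_\theta(x)f(x)=\frac{\phi^+-\phi_\theta}{h}-\mu\phi_\theta+O\big((\varepsilon+\Lambda h)\|x\|\big). \tag{16}$$

*Step 4: conclusion.* We have $\phi_\theta(0)=0$. Since $y_0=x$, we also have $\|\phi_\theta(x)\|_p\ge\|x\|$, so $V_\theta$ is $C^1$ for $x\ne0$. The Jacobian bound gives $\|DV_\theta\|\le C_0$.

The derivative of $\|\cdot\|_p$ at $\phi_\theta$ has dual norm one and sends $\phi_\theta$ to $\|\phi_\theta\|_p$. By (15), it is nonpositive on $\phi^+-\phi_\theta$. Applying it to (16) yields
$$DV_\theta\cdot f\le\big(-\mu+2\bar\alpha L+O(\varepsilon+\Lambda h)\big)\|x\|.$$
Here $2\bar\alpha L=\mu/4$. Choose $\varepsilon_0$, and then $K$, so that the error term is at most $\mu/4$. ∎

**Theorem 1.** *Let $M$ be log-convex and quasi-analytic, and let $\gamma\in(0,1]$. There are $\varepsilon$, $k$ and $C$, depending only on $M$ and $\gamma$, with the following property. Let $d\ge2$ and $\eta\in(0,\frac12]$, let $f$ satisfy Assumption 1, and draw*
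$$N=\lceil Cd^{4k}\log(d/\eta)\rceil$$
*independent uniform collocation points. With probability at least $1-\eta$:*

*(i) Every positive definite Lipschitz function $V$ with $\hat\ell(V)=0$ is a Lyapunov function for $f$ on $\Omega$.*

*(ii) If $f$ also satisfies Assumption 2, the trained RePU Lyapunov-Net has $\hat\ell(V_\theta)=0$ and satisfies (13) at every $x\in\Omega\setminus\{0\}$.*

*The network has size at most $Cd^{k+1}\log^2d$ and depth at most $C\log^3d$. Its weights are computed from the samples with at most $CNd^{k+1}$ arithmetic operations and comparisons.*

*Proof.* Take $\varepsilon=\min\{\varepsilon_0,\mu/(2+4C_0)\}$ and the corresponding $k$ from Lemma 1. Work on the event (10), where
$$|DV\cdot(\hat f-f)|\le\varepsilon\|DV\|\,\|x\|. \tag{17}$$
If $\hat\ell(V)=0$, then $DV\cdot f\le-\varepsilon\|x\|$ almost everywhere. With (3), this proves (i).

Under Assumption 2, Lemma 3 gives (13). By (17), the expression inside (8) is then at most $(-\mu/2+\varepsilon(1+2C_0))\|x\|\le0$. This proves (ii).

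The size and depth follow from $K=O(\log^2d)$. Each of the $O(d^k)$ sums in (7) costs $O(Nd)$ operations, and Newton's formula costs a further $O(d^{k+1})$. ∎

### D. Application to control

Suppose $f(x,u)$ vanishes at $(0,0)$ and satisfies quasi-analytic bounds $M$ on $\Omega\times[-1,1]^n$, with $n\le d$. Consider continuous feedbacks $u:\Omega\to[-1,1]^n$ with $\|u(x)\|\le U\|x\|$, for a fixed $U\ge1$.

Apply Lemma 2 on the product cube with accuracy $\gamma/(3U)$. With high probability, the closed-loop model error is at most $\frac\gamma3\|x\|$ for all these feedbacks at once. Take $\varepsilon=\gamma/3$ in (8). By (17), every pair $(V,u)$ of zero risk, with $V$ positive definite and Lipschitz, is valid for the true system. Such a pair exists whenever one of the closed loops satisfies Assumption 2. Thus one uniform sample of polynomial size suffices for joint design. We make no claim about the cost of finding the pair.

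## IV. LOWER BOUNDS

### A. Test systems

We construct stable systems that encode many independent bits, all of which can be read from any Lyapunov function. Write $x=(y,\xi)\in[-1,1]^n\times[-1,1]$, where $n=d-1$ is large.

Let $\beta\le1/10$, and let $m$ be a power of two with $2me^{-n\beta^2/2}\le1$. There is a multiplicative subgroup $\mathcal C\subset\{\pm1\}^n$ of order $m$ with $|a\cdot b|\le\beta n$ for all distinct $a,b\in\mathcal C$. Indeed, a random homomorphism from $\mathbb F_2^{\log_2m}$ sends each nonzero element to a uniform sign vector, so Hoeffding's inequality and a union bound apply.

Put $t_a(y)=a\cdot y/n$. For $a\ne b$, the Gram matrix of $a/\sqrt n$ and $b/\sqrt n$ gives $t_a^2+t_b^2\le1+\beta$. Hence at most one $a$ has $|t_a(y)|\ge3/4$. We choose a profile $\chi:[-1,1]\to[0,1]$ in one of two ways.

*Case I: $M$ is not quasi-analytic.* Take $\beta=1/10$, and let $m$ be the largest admissible power of two, so $m\ge\frac14e^{n/200}$. Choose $\delta_j>0$ with $\sum_{j\ge1}\delta_j\le1/4$ and $\delta_j=6M_{j-1}/M_j$ for all large $j$. Let $\chi$ be the distribution function of $3/4+\sum_j\delta_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. This is the classical convolution construction [20, §1.3]. It gives $\chi=0$ on $[-1,3/4]$, $\chi(1)=1$, and
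$$|\chi^{(j)}|\le\frac{2^j}{\delta_1\cdots\delta_j}\le C\,3^{-j}M_j.$$

*Case II: $M_j=B\,j!\,r^{-j}$.* Fix a multiple $k\ge32$ of four and take $\chi(t)=t^k$. Let $\beta=n^{-1/3}$, and let $m$ be the largest power of two not exceeding $n^{k/8}$. These choices are admissible for large $n$. Because $\mathcal C$ is a group, $\sum_at_a(y)^l$ has nonnegative coefficients, so its maximum on the cube is at $y=\mathbf 1$. For even $l\ge k/2$ and large $n$,
$$\sum_at_a(y)^l\le1+m\beta^{k/2}\le1.01. \tag{18}$$

In both cases $\chi$ is nondecreasing on $[0,1]$, and the following properties hold.

- At each $y$, the numbers $\chi(t_a(y))$ other than the largest sum to at most $0.02$. In Case II this sum is at most $1.01(3/4)^{k/2}$, by (18).
- The matrix $\Gamma_{ab}=\chi(t_a(b))$ satisfies $\|\Gamma-I\|\le0.01$.
- For $0\le v\le1$, we have $\chi(t_b(va))=\chi(v)\Gamma_{ab}$.

Let $\Sigma=\{\sigma\in\mathbb R^{\mathcal C}:0.9\le|\sigma_a|\le1\text{ for all }a\}$. For $\sigma\in\Sigma$ define
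$$E_\sigma(y)=\sum_b(\Gamma^{-1}\sigma)_b\,\chi(t_b(y)),\qquad H=E_{\mathbf 1},\qquad F=\tfrac12E_\sigma.$$
The coefficients have absolute values in $[0.88,1.02]$. If $H(y)\ge3/4$, the largest $\chi(t_b(y))$ is at least $0.7$. Consequently,
$$E_\sigma(va)=\sigma_a\chi(v),\qquad F(0)=0,\qquad|F|\le1,\qquad H\ge\tfrac34\ \Longrightarrow\ |F|\ge\tfrac14. \tag{19}$$

In Case I at most one term is locally nonzero, so $\|D^jE_\sigma\|\le C3^{-j}M_j$. In Case II, Hölder's inequality and (18) give $\|D^jE_\sigma\|\le2k^j$. Let $\Lambda\ge1$ be a common Lipschitz constant for the functions $F$. It depends only on $M$ in Case I, and we take $\Lambda=k$ in Case II.

With $\lambda=1/(512\Lambda^2)$ and $\rho\in(0,1]$, define $f_\sigma$ by
$$\begin{aligned}y_i'&=\rho\big[\lambda(1-y_i^2)-(1-H(y))^2-\xi^2\big]y_i,\\ \xi'&=\rho\,[F(y)-\xi].\end{aligned} \tag{20}$$

**Lemma 4.** *The cube is forward invariant under (20). For a suitable $\rho$ independent of $d$ and $\sigma$, every $f_\sigma$ belongs to $\mathcal F_d(M,\rho\lambda)$. In Case II one can arrange $\rho\lambda\ge e^{-C(M)k}$.*

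*Proof.* The field does not point outward on any face of the cube, which gives invariance.

In Case I, log-convexity gives $M_iM_jM_l\le M_0^2M_{i+j+l}$. Apply Leibniz's rule to the three factors of $(1-H)^2y_i$. The multinomial coefficients sum to $3^j$, so the $j$th derivative has norm at most $CM_j$. The other terms obey the same bound. Thus a small constant $\rho$ gives Assumption 1.

In Case II, Leibniz's rule gives
$$\|D^jf_\sigma\|\le12\rho(2k+1)^j\le12\rho\,e^{(2k+1)r}j!\,r^{-j}.$$
We take $\rho=\min\{1,Be^{-(2k+1)r}/12\}$, which also gives the stated bound on $\rho\lambda$.

For Assumption 2, set
$$W=(\Lambda+1)\|y\|+|\xi-F(y)|,\qquad\vartheta=(1-H)^2+\xi^2.$$
Then $W$ is $4\Lambda$-Lipschitz and $W\ge\|x\|$. If the term containing $\lambda$ is omitted from (20), the upper right derivative of $W$ along solutions is at most
$$-\rho\big(\vartheta\|y\|+|\xi-F|\big).$$
By (19), either $|\xi-F|\ge1/8$ or $\vartheta\ge1/64$. In both cases,
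$$\vartheta\|y\|+|\xi-F|\ge\frac{\|y\|+|\xi-F|}{64}\ge\frac{\|x\|}{64\Lambda}.$$
The omitted term contributes at most $4\Lambda\rho\lambda\|x\|=\rho\|x\|/(128\Lambda)$. So $V^*=W/(4\Lambda)$ satisfies Assumption 2 with margin $\rho\lambda$. ∎

**Lemma 5.** *(i) If $\sigma,\sigma'\in\Sigma$ have different sign patterns, then $f_\sigma$ and $f_{\sigma'}$ have no common Lyapunov function.*

*(ii) There are $v_0,\xi_0\in(0,1)$ such that, for all $\sigma\in\{\pm1\}^{\mathcal C}$, every Lyapunov function $V$ for $f_\sigma$ satisfies*
$$\sigma_a\big(V(v_0a,-\xi_0)-V(v_0a,\xi_0)\big)>0\qquad\text{for all }a\in\mathcal C. \tag{21}$$

*Proof.* The set of states with $y=va$, $0\le v\le1$, is invariant. By (19), its dynamics after rescaling time are
$$v'=v\big[\lambda(1-v^2)-(1-\chi(v))^2-\xi^2\big],\qquad\xi'=\tfrac12\sigma_a\chi(v)-\xi.$$
Choose $v_1\in(0,1)$ with $\chi(v_1)=1/2$. Then $v'<0$ at $(v_1,0)$. Since $1-\chi(v)=O(1-v)$, there is $v_2\in(v_1,1)$ with $v'>0$ at $(v_2,0)$. On $[v_1,v_2]\times\{0\}$, the velocity $\xi'$ has the sign of $\sigma_a$ and magnitude at least $0.2$.

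For small $\xi_0$, orbits near this segment therefore cross the strip $|\xi|\le\xi_0$, upward if $\sigma_a>0$ and downward otherwise. Let $\Pi_{\sigma_a}$ send the entry value of $v$ to its exit value. This map is continuous and within $O(\xi_0)$ of the identity. It decreases $v$ on a fixed neighborhood of $v_1$ and increases $v$ on a fixed neighborhood of $v_2$. These statements are uniform in $\sigma_a$.

If $\sigma_a>0>\sigma'_a$, the intermediate value theorem gives a fixed point of $\Pi_{\sigma'_a}\circ\Pi_{\sigma_a}$. An arc of $f_\sigma$ and an arc of $f_{\sigma'}$ then form a closed loop. No function decreases strictly along both, which proves (i).

Likewise, $\Pi_1$ has a fixed point $v_0$. Reflection in $\xi$ shows that $\Pi_{-1}=\Pi_1$. So an arc joins the two points in (21), in the direction given by $\sigma_a$. This proves (ii). ∎

### B. Results

An *algorithm* below may be randomized and may choose each evaluation point in $\Omega$ using earlier answers. It receives exact values of $f$ and may return any function. We require only that its choices and its success event be measurable.

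We also use the following theorem of Goldberg and Jerrum [21]. If membership in a family of sets with $n_1$ real parameters can be decided using $n_2$ arithmetic operations and comparisons, then the family has VC dimension $O(n_1n_2)$.

**Lemma 6.** *(i) For some $\sigma\in\Sigma$, every Lyapunov-Net that is a Lyapunov function for $f_\sigma$ has size at least $cm^{1/4}$, where $c>0$ is absolute.*

*(ii) Suppose an algorithm uses at most $N$ evaluations and, for each $\sigma\in\Sigma$, returns a Lyapunov function for $f_\sigma$ with probability at least $1/2$. Then $N\ge(m-1)/\log_2(20m)$.*

*Proof.* (i) All networks of size at most $S$ embed in one acyclic architecture with $O(S^2)$ parameters, including the activation types and $p$. The two points in (21) have equal $\ell^p$ norms. Their values of $V_\theta$ can therefore be compared through $\|\phi_\theta(\cdot)-\phi_\theta(0)\|_p^p$, using $O(S^2)$ operations. If size $S$ suffices for every sign vector, then (21) shows that these comparisons shatter $\mathcal C$. Hence $m=O(S^4)$.

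(ii) We may assume $N<m$. Draw $\sigma$ uniformly from $\Sigma$, which is a union of $2^m$ cubes of side $1/10$. Fix the algorithm's random choices.

Each evaluation of $f_\sigma$ reveals only one linear functional of $\sigma$, namely $F(y)$. By Gram–Schmidt, supplying extra measurements when necessary, we may assume that the $N$ successive functionals are orthonormal. Their values form a vector $z\in[-\sqrt m,\sqrt m]^N$. This vector determines the output and an affine subspace $A_z$ of codimension $N$ containing $\sigma$.

Let $\mathcal S\subset\Sigma$ be the success set. By Lemma 5(i), $\mathcal S\cap A_z$ lies in a single cube. By Cauchy–Binet, its squared $(m-N)$-dimensional volume is the sum of the squared volumes of its $\binom mN$ coordinate projections. Its volume is thus at most $m^{N/2}10^{-(m-N)}$.

Applying Fubini's theorem to one measurement at a time gives
$$\frac{\operatorname{vol}\mathcal S}{\operatorname{vol}\Sigma}\le\frac{(2\sqrt m)^Nm^{N/2}10^{-(m-N)}}{2^m10^{-m}}=2^{-m}(20m)^N.$$
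The same bound holds after averaging over the algorithm's random choices. It must be at least $1/2$, which proves the claim. ∎

**Theorem 2.** *Let $M$ be log-convex and not quasi-analytic. There are $\gamma_0,c>0$ such that, for all $\gamma\le\gamma_0$ and all sufficiently large $d$:*

*(i) Some $f\in\mathcal F_d(M,\gamma)$ has no Lyapunov function of the form (4) with size below $e^{cd}$, whatever the depth and the magnitudes of the weights.*

*(ii) Every algorithm that finds a Lyapunov function with probability at least $1/2$ for each $f\in\mathcal F_d(M,\gamma)$ needs at least $e^{cd}$ evaluations in the worst case.*

*Proof.* Apply Lemmas 4 and 6 in Case I. There $\gamma_0=\rho\lambda$ depends only on $M$, and $m\ge\frac14e^{(d-1)/200}$. ∎

By Theorems 1 and 2, polynomial network size suffices for every fixed $\gamma$ if and only if (1) holds. The same is true of the number of uniform collocation points.

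**Theorem 3.** *Let $M$ be analytic. Let $N^*(d,\gamma)$ be the least number of evaluations with which an algorithm, with unrestricted computation, finds a Lyapunov function for each $f\in\mathcal F_d(M,\gamma)$ with probability at least $1/2$. There are $c,C,\gamma_0>0$, depending only on $M$, such that for $\gamma\le\gamma_0$ and $d\ge d_0(M,\gamma)$,*
$$d^{\,c\log(1/\gamma)}\le N^*(d,\gamma)\le d^{\,C\log(1/\gamma)}.$$
*Independent uniform points attain the upper bound.*

*Proof.* Use Lemma 2 with $\varepsilon=\gamma/3$ and $\eta=1/2$. By Lemma 1, its degree is $O(\log(1/\gamma))$. On the event (10), inequality (17) shows that $\hat\ell(V^*)=0$. It also shows that every positive definite Lipschitz function of zero risk is a Lyapunov function. Return any such function. After rounding (7), the map $\hat f$ has finitely many possible values, so this choice is measurable.

For the lower bound, use Case II. Let $k$ be the largest multiple of four with $e^{-C(M)k}\ge\gamma$, where $C(M)$ is from Lemma 4. Then $k$ is of order $\log(1/\gamma)$ and $m\ge\frac12(d-1)^{k/8}$. Lemma 6(ii) completes the proof. ∎

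### C. Comparison with existing methods

*a) The usual empirical risk.* Theorem 1(i) fails for the risk of [1], which averages $(DV\cdot f+\gamma\|x\|_2)_+^2$ over the sample. Let $\bar x$ be the mean of the coordinates, and consider
$$f(x)=-x+2\bar x\,\mathbf 1.$$
This field has dimension-free analytic bounds and the unstable eigenvalue $1$. Yet the untrained network $V=\|x\|_2$ satisfies $DV\cdot f\le-\frac12\|x\|_2$ whenever $\|x\|_2^2\ge d/4$ and $|\bar x|\le1/4$. By Hoeffding's inequality, its empirical risk with $\gamma=1/2$ is zero with probability at least $1-3Ne^{-d/72}$.

*b) Verification by a solver.* Theorem 1 finds a Lyapunov function in polynomial time when one exists with the given margin. It does not decide in polynomial time whether one exists. That task is hard in every class considered here.

**Proposition 1.** *For every $M$ there is $\gamma>0$ for which the following is NP-hard. Given a polynomial field of degree at most four satisfying Assumption 1, distinguish the case that Assumption 2 holds from the case that no Lyapunov function exists.*

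*Proof.* Håstad [22] showed that, for linear equations modulo two with three variables each, it is NP-hard to distinguish instances whose largest satisfiable fraction is at least $7/8$ from those where it is at most $5/8$.

Write the equations as $\pm x_ix_jx_l=1$, and let $P$ be the average of their left sides. By multilinearity, $\max_\Omega P$ is at least $3/4$ in the first case and at most $1/4$ in the second. The field $f(x)=\rho(2P(x)-1)x$ satisfies Assumption 1 for a small rational $\rho=\rho(M)\le1$. In the first case it has a nonzero equilibrium, where $P=1/2$. In the second, $V^*=\|x\|$ satisfies Assumption 2 with $\gamma=\rho/2$. ∎

## V. CONCLUSIONS

For systems on the cube with dimension-free log-convex derivative bounds and a fixed small stability margin, the Denjoy–Carleman condition decides whether Lyapunov-Nets escape the curse of dimensionality. When it holds, polynomially many uniform points yield, in polynomial time and with high probability, a network that is valid on the whole cube. When it fails, neither depth nor adaptive sampling avoids exponential worst-case cost.

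Two questions remain open. The polynomial-time construction uses a finer accuracy than Theorem 3, and we do not know the optimal exponents for size and time. We also do not know whether gradient descent on a suitably weighted risk gives the same guarantee for a generic architecture.
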